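\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\unit}{\operatorname{unit}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{MC-Forest: The Optimal Hashing Trade-off for Nearest Neighbor Search with Polylogarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashing-based indexes for $c$-approximate nearest neighbor search in Euclidean space are of two kinds. Classical ones have a clean query cost, $n^\rho$ times a power of $\log n$, but a suboptimal exponent. Data-dependent ones reach $\rho=1/(2c^2-1)$, but lose a further factor $n^{o(1)}$ that exceeds every power of $\log n$. We remove this loss. For every fixed $c>1$ and every set of $n$ points in $\R^d$, our index, MC-Forest, has size and construction time $\tO(dn+n^{1+\rho})$ and query time $\tO(d+n^{\rho})$, with $\rho$ exactly $1/(2c^2-1)$. More generally, it attains every point of the space--time trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten that has a positive query exponent, up to a fixed power of $\log n$. At the remaining endpoint the overhead is $2^{O(\log^{1/3}n)}$. The index does not search for dense clusters. It follows a weighted geometric median through many small Gaussian steps, freezes this center at most once on each path, and forms buckets from scores that the query accumulates.
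\end{abstract}

\begin{IEEEkeywords}
Approximate Nearest Neighbor Search, Data-Dependent Hashing, Dynamic Bucketing
\end{IEEEkeywords}

\section{Introduction}

Given a dataset and a query, nearest neighbor search asks for the data point at the smallest distance from the query. In high dimensions one usually accepts a point at most $c$ times farther than the best one ($c$-ANN), and obtains it from the fixed-radius version of the problem ($(r,c)$-NN). Locality-sensitive hashing (LSH) \cite{IM} solves the latter with index size about $n^{1+\rho}$ and query time about $n^\rho$. Much of the subsequent work has aimed to make $\rho$ small.

The simple projections of \cite{DIIM} give $\rho\approx1/c$ with logarithmic overhead. Ball carving \cite{AI} gives $1/c^2+o(1)$, and data-dependent hashing \cite{AINR,AR} gives $1/(2c^2-1)+o(1)$. Andoni, Laarhoven, Razenshteyn and Waingarten (ALRW) \cite{ALRW} extend the last bound to size $O(dn)+n^{1+\rho_u+o(1)}$ and query time $dn^{o(1)}+n^{\rho_q+o(1)}$ for all $\rho_u,\rho_q\ge0$ with
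\begin{equation}\label{eq:curve}
c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}.
\end{equation}
They also prove that this curve is optimal in a model of hashing. The $n^{o(1)}$ factors are built into these constructions. The data are decomposed recursively into clusters and shells, and every level of the recursion costs a factor. Even on random data, the tree of \cite{ALRW} loses $2^{\Omega(\sqrt{\log n})}$.

Tian, Zhao and Zhou \cite{DBLSH} ask for a small exponent that is actually attained, rather than approached in a limit, and for one index serving all radii. Their method, DB-LSH, keeps the projected coordinates and forms a bucket around the query only when the query arrives. They state a query cost $O(n^{\rho^*}d\log n)$, where $\rho^*$ tends to zero as the bucket width grows. This exponent controls the number of candidates. To turn it into a running time, they charge $O(\log n)$ per point reported by an R$^*$-tree in $\Theta(\log n)$ dimensions, which is not a worst-case guarantee of that tree. Such a bound for every $c>1$ would contradict the conditional lower bound of Rubinstein \cite{Rub}. Their question therefore remains: how small can $\rho$ be if the \emph{entire} query must take $n^\rho$ time up to logarithmic factors?

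We show that the data-dependent exponent itself can be attained in this sense. Table~\ref{tab:compare} compares the bounds. Our index is called the \emph{median-centered forest}, or MC-Forest.

\begin{table}[t]
\centering
\caption{Bounds of the form $n^{1+\rho}$ for size and $n^\rho$ for query time}
\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & $\rho$ & \textbf{Overhead}\\ \hline
E2LSH \cite{DIIM} & about $1/c$ & polylogarithmic\\ \hline
DB-LSH \cite{DBLSH} & $\rho^*$ (candidates) & window queries\\ \hline
Ball carving \cite{AI} & $1/c^2$ & $n^{o(1)}$\\ \hline
Data-dependent \cite{AR,ALRW} & $1/(2c^2-1)$ & $n^{o(1)}$\\ \hline
\textbf{MC-Forest} & $1/(2c^2-1)$ & \textbf{polylogarithmic}\\ \hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For every point of \eqref{eq:curve} with $\rho_q>0$, we obtain size $O(dn+n^{1+\rho_u}\log^{12}n)$ and query time $O(d\log^3n+n^{\rho_q}\log^{12}n)$ on worst-case data. To our knowledge, polylogarithmic overhead was not known at any point of this curve. For $\rho_q=0$ we obtain overhead $2^{O(\log^{1/3}n)}$.
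\item We replace the recursive cluster decomposition by a dichotomy that holds around any center. Either a near pair already subtends a small angle, or a fixed center is good enough for the rest of the search.
\item We derive the same polylogarithmic bounds for $c$-ANN over all radii and for Hamming space. At interior points of \eqref{eq:curve}, they match the lower bound for the model of \cite{ALRW} up to a power of $\log n$.
\end{itemize}
The exponents are those of \cite{ALRW}; the improvement is the removal of the $o(1)$. We have not optimized the power of the logarithm and make no claim about practical performance.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} gives the definitions and the dichotomy, Section~\ref{sec:method} describes the index, and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

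\subsection{Mainstream Hashing Methods}

\noindent\textbf{Data-independent methods.}
The exponent $1/c^2$ of \cite{AI} is optimal for classical LSH \cite{OWZ}. Locality-sensitive filters \cite{BDGL,Chr} replace partitions by overlapping sets, and different thresholds for data and queries yield space--time trade-offs. Ahle and Knudsen \cite{AK} generate filters for set similarity by a branching random walk, pruned according to cumulative scores. We use a Gaussian form of that idea.

\noindent\textbf{Query-centric methods.}
QALSH \cite{QALSH}, SRS \cite{SRS} and DB-LSH \cite{DBLSH} postpone bucketing to the query phase, so that a close pair is not lost at an arbitrary boundary. MC-Forest also avoids rounding each projection separately. Here this saves the loss that a separate threshold at each level would cause.

\noindent\textbf{Data-dependent methods.}
The closest works are \cite{AINR,AR,ALRW}. They introduced the use of spherical hashing around a data-dependent center, and the fact that it is especially effective inside a small ball. Our frozen subtrees rest on that fact. A simpler index, LSH Forest with pivots, improves on classical LSH in Hamming space but does not reach the optimal exponent \cite{ARS}. Kush, Nikolov and Tang \cite{KNT} compute a data-dependent embedding at each node of a tree, to treat norms other than $\ell_2$.

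\subsection{Additional Methods}

McCauley \cite{McC} uses function inversion to obtain a query exponent below \eqref{eq:curve} with space $n^{1+o(1)}$, at the price of a larger construction time. Dinur, Golovnev, Yan and Zhu \cite{DGYZ} improve the inversion step. Near $\rho_u=0$, therefore, our query time is not the smallest known. Their bounds give no improvement at $\rho_u=\rho_q$.

Two ingredients come from probability. Reweighting a measure by small centered Gaussian tilts is Eldan's stochastic localization \cite{Eldan}. We apply it to unit directions, which replaces the mean by the median. The exponent $1/3$ at our endpoint is familiar from branching random walks that must stay close to a line \cite{FZ}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definitions}

Let $\DD\subset\R^d$ have $n$ points. We count operations on real numbers, including elementary functions and Gaussian sampling, and measure size in words. Probabilities are over the index, for an arbitrary fixed dataset and query. The parameters $c,\rho_u,\rho_q$ are fixed and satisfy \eqref{eq:curve}. Constant factors may depend on fixed parameters, and $\tO$ hides an absolute power of $\log n$.

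\begin{definition}[$c$-ANN and $(r,c)$-NN]
A $c$-ANN of $q$ is a point $o\in\DD$ with $\|o-q\|\le c\min_{o'\in\DD}\|o'-q\|$. An $(r,c)$-NN query returns either nothing or a point within $cr$ of $q$. It must return a point if some point is within $r$ of $q$.
\end{definition}

A random projection and a random grid reduce $(r,c)$-NN to the following form, as shown in the proof of Theorem~\ref{th:main}.

\begin{definition}[Normalized instance]\label{def:norm}
The dataset consists of $n$ points in $\R^k$ and has diameter at most $D$, where $D\ge1$. A threshold $c_0$ is given, with $c-O(1/\log n)\le c_0\le c$. For a query $q$, a point $o$ is \emph{near} if $\|o-q\|\le1$ and \emph{far} if $\|o-q\|>c_0$. If a near point exists, the task is to return a point that is not far.
\end{definition}

\subsection{Parameters}

For a normalized instance, set
\[
T=2\ln n,\quad \eps=1/T,\quad H=\lceil T^2\rceil,\quad \eta=T/H,\quad t_i=i\eta.
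\]
The trees have levels $0,\dots,H$, and level $i$ corresponds to time $t_i$. Note that $\eta\le\eps$. The correlation that we can guarantee for a near pair is
\begin{equation}\label{eq:alpha}
\alpha=1-\frac{1+\eps}{c_0^2-3\eps}=1-\frac1{c^2}-O(1/T).
\end{equation}
Table~\ref{tab:notation} defines the remaining parameters. All of them are nonnegative and $O(1)$. Direct calculation gives
\begin{equation}\label{eq:id}
\lambda^2+\nu^2=2\sigma,\qquad \theta_1+\alpha\theta_2=1,\qquad \theta_1+\lambda\theta_2=2\sigma .
\end{equation}
If $\alpha$ were $1-1/c^2$, equation \eqref{eq:curve} would say $\nu=\sqrt{\rho_q}$. By \eqref{eq:alpha}, $\sqrt{\rho_q}\le\nu\le\sqrt{\rho_q}+O(1/T)$, so
\begin{equation}\label{eq:nu}
n^{\nu^2}=O(n^{\rho_q}),\qquad e^{\sigma T}=n^{1+\rho_u}.
\end{equation}
We assume that $n$ exceeds a constant, so that $T\ge2$, $0<\alpha<1$, $\lambda\eta\le1$ and $e^{\sigma\eta}\le2$. Smaller instances are scanned.

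\begin{table}[t]
\centering
\caption{Derived parameters}
\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
\textbf{Definition} & \textbf{Role}\\ \hline
$\beta=\sqrt{1-\alpha^2}$ & sine of the near angle\\ \hline
$\mu=\sqrt{\rho_u}$ & root of the space exponent\\ \hline
$\nu=\beta-\alpha\mu$ & root of the query exponent\\ \hline
$\lambda=\alpha+\beta\mu$ & slope of the query threshold\\ \hline
$\sigma=(1+\mu^2)/2$ & basic branching rate\\ \hline
$\theta_1=\nu/\beta$, $\theta_2=\mu/\beta$, $\theta=\theta_1+\theta_2$ & tilting coefficients\\ \hline
\end{tabular}
\end{table}

\subsection{Directions around a Center}

Write $\unit(z)=z/\|z\|$. A center $m\in\R^k$ defines unit vectors in $\R^{k+1}$ for data points and queries:
\[
f_m(o)=\unit(o-m,\sqrt\eps),\qquad g_m(q)=\unit(q-m,0).
\]
If $q=m$, let $g_m(q)$ be the first basis vector.

A \emph{type} is a pair of integers $\tau=(j,j')$ with $j\ge0$, $j'\ge1$ and $(j+2j')\eps\le c_0^2$. There are $J=O(T^2)$ types. Relative to $m$, we say that
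\begin{itemize}
\item $\tau$ \emph{holds} $o$ if $\|o-m\|^2\le j\eps$;
\item $\tau$ \emph{admits} $q$ if $\|q-m\|^2+(j+2j')\eps\le c_0^2$.
\end{itemize}
A type defines one map, used for both data points and queries:
\[
u_{m,\tau}(z)=\unit\bigl(z-m,\sqrt{j'\eps}\bigr).
\]
The following dichotomy is the reason that one change of strategy suffices.

\begin{observation}\label{obs}
Fix any center $m$ and query $q$.
\begin{enumerate}
\item If $\tau$ admits $q$ and holds a far point $o$, then $\ip{u_{m,\tau}(o)}{u_{m,\tau}(q)}\le0$.
\item If $o$ is near, then either $\ip{f_m(o)}{g_m(q)}\ge\alpha$, or some type $\tau$ holds $o$, admits $q$, and satisfies $\ip{u_{m,\tau}(o)}{u_{m,\tau}(q)}\ge\alpha$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $R=\|o-m\|$ and $s=\|q-m\|$. For a type $(j,j')$ put $\Sigma=R^2+s^2+2j'\eps$. Then
\begin{equation}\label{eq:cos}
\ip{u_{m,\tau}(o)}{u_{m,\tau}(q)}=\frac{\Sigma-\|o-q\|^2}{2\sqrt{(R^2+j'\eps)(s^2+j'\eps)}} .
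\end{equation}
In part 1 we have $\Sigma\le c_0^2<\|o-q\|^2$, which proves the claim.

For part 2, note that $c_0^2-3\eps>1$. Suppose first that $R^2+s^2\ge c_0^2-3\eps$. Then $s>0$, since $s=0$ would give $R\le1$. By the AM--GM inequality,
\[
\ip{f_m(o)}{g_m(q)}\ge\frac{R^2+s^2-1}{2s\sqrt{R^2+\eps}}\ge1-\frac{1+\eps}{R^2+s^2+\eps}\ge\alpha.
\]
Otherwise let $j=\lceil R^2/\eps\rceil$, so that $s^2+(j+2)\eps<c_0^2$. Let $j'$ be the largest integer with $s^2+(j+2j')\eps\le c_0^2$. Then $j'\ge1$, and $(j,j')$ is a type that holds $o$ and admits $q$. Maximality of $j'$ and $R^2>(j-1)\eps$ give $\Sigma>c_0^2-3\eps$. The denominator in \eqref{eq:cos} is at most $\Sigma$, so the inner product is at least $1-1/\Sigma\ge\alpha$.
\end{proof}

\section{Our Method}\label{sec:method}

\subsection{Overview of MC-Forest}

Each edge from one level to the next carries a small Gaussian vector. A data point projects its current direction onto this vector and adds the result to its score. It stays on the path as long as the score is above a threshold. The query does the same with its own score, and its bucket is the union of the leaves that it reaches.

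Two properties make such a search efficient. The direction of the near point must have correlation at least $\alpha$ with that of the query. The other points must have, on average, almost no positive correlation with it.

At a \emph{moving} node, the center is a geometric median of the surviving points, weighted by their scores. This gives the second property for every query. The first property may fail, but then Observation~\ref{obs} supplies a type for which both hold. For that type they hold for each point separately, so they remain true however the weights change. The center can thus be \emph{frozen} for the rest of the path. We provide a frozen subtree for every level and every type, which multiplies the cost by only $O(HJ)=O(\log^4n)$.

\begin{example}
Let the far points be spread evenly over a sphere of radius slightly above $c$ around $q$, and let $o^*$ be at distance $1$ from $q$. The median is then close to $q$, and the direction $g_m(q)$ need not say anything about $o^*$. However, a type with $j\eps$ close to $1$ admits $q$, holds $o^*$, and holds none of the far points.
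\end{example}

\subsection{Indexing Phase}

\noindent\textbf{Choosing the thresholds.}
A score may fall to $-\omega(t)$ at time $t$. We use one of two choices of $\omega$, each with an associated number $p$:
\begin{align}
\rho_q>0:\quad &\omega(t)=2\gamma(T-t)+2+\tfrac2\gamma, & p&=\tfrac1{4\sqrt T};\label{eq:slope}\\
\rho_q=0:\quad &\omega(t)=2T^{1/3}, & p&=e^{-2T^{1/3}}.\label{eq:flat}
\end{align}
Here $\gamma>0$ is a constant so small that
\begin{equation}\label{eq:gamma}
4\gamma(\theta+\lambda+1)\le\min\{1,\rho_q,\delta\},
\end{equation}
where $\delta>0$ is any fixed number. Write $\omega_i=\omega(t_i)$. The allowance \eqref{eq:slope} is generous at the top of the trees, where it is affordable, and shrinks to a constant at the leaves.

\noindent\textbf{Choosing the branching.}
Let $\Gamma=20Hp^{-2}e^{2\theta\omega_H}$, and let $N_i$ be the power of two with
\begin{equation}\label{eq:N}
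\Gamma e^{\sigma t_i+\theta\omega_i}\le N_i<2\Gamma e^{\sigma t_i+\theta\omega_i}.
\end{equation}
The exponent is nondecreasing in $i$; in case \eqref{eq:slope} this follows from $2\gamma\theta\le1/2\le\sigma$. It grows by at most $\sigma\eta$ per level, so $N_{i+1}/N_i\in\{1,2\}$. The forest has $N_0$ roots. Each is a moving node that contains all points, with score zero.

\noindent\textbf{Computing the centers.}
A node $v$ has a point set $P_v$ and scores $a_v(o)$. At a moving node, let $w(o)$ be proportional to $e^{a_v(o)}$ and sum to one over $P_v$. Put
\[
\Phi(m)=\sum_{o\in P_v}w(o)\sqrt{\|o-m\|^2+\eps}.
\]
Starting from a point of $P_v$, repeat $m\gets m-\sqrt\eps\,\nabla\Phi(m)$ until $\|\nabla\Phi(m)\|\le\eps$, and call the result $m_v$. The Hessian of $\Phi$ has norm at most $\eps^{-1/2}$, so each iteration lowers $\Phi$ by at least $\eps^{5/2}/2$. Since $\Phi$ is positive and starts below $D+1$, there are $O(DT^{5/2})$ iterations.

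The first $k$ coordinates of $\sum_o w(o)f_m(o)$ equal $-\nabla\Phi(m)$, and the last coordinate of $g_m(q)$ is zero. Hence, for every $q$,
\begin{equation}\label{eq:center}
\sum_{o\in P_v}w(o)\,\ip{f_{m_v}(o)}{g_{m_v}(q)}\le\eps .
\end{equation}

Algorithm~\ref{alg:build} is run on every root. All Gaussian vectors are independent. An internal node keeps its Gaussian vector, the description of its maps, and its pointers. Only leaves keep point identifiers.

\begin{algorithm}[t]
\caption{Build$(v)$, for a node $v$ at level $i$}\label{alg:build}
\lIf{$P_v=\varnothing$}{discard $v$ and return}
\lIf{$i=H$}{store $P_v$ and return}
\If{$v$ is moving}{
 compute $m_v$; set $f_v=f_{m_v}$ and $g_v=g_{m_v}$\;
 \ForEach{type $\tau$}{
  create a frozen copy $v^\tau$ at level $i$, with the points of $P_v$ that $\tau$ holds, the same scores, and $f_{v^\tau}=g_{v^\tau}=u_{m_v,\tau}$\;
  Build$(v^\tau)$\;
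 }
}
\For{$N_{i+1}/N_i$ rounds}{
 create a child $v'$ at level $i+1$, of the same kind as $v$; a frozen child inherits $f_v$ and $g_v$\;
 draw $\zeta_{v'}\sim N(0,\eta I_{k+1})$\;
 $a_{v'}(o)\gets a_v(o)+\ip{f_v(o)}{\zeta_{v'}}-\eta$ for $o\in P_v$\;
 $P_{v'}\gets\{o\in P_v: a_{v'}(o)\ge-\omega_{i+1}\}$\;
 Build$(v')$\;
}
\end{algorithm}

\subsection{Query Phase}

The query calls Search$(v,0)$ of Algorithm~\ref{alg:search} on every root. It halts at the first point that is not far, and returns nothing if it finds no such point.

\begin{algorithm}[t]
\caption{Search$(v,b_v)$, for a node $v$ at level $i$}\label{alg:search}
\If{$i=H$}{
 scan $P_v$; halt with the first $o$ with $\|o-q\|\le c_0$\;
 \Return\;
}
\If{$v$ is moving}{
 \ForEach{stored copy $v^\tau$ such that $\tau$ admits $q$}{Search$(v^\tau,b_v)$\;}
}
\ForEach{stored child $v'$ of $v$}{
 $b_{v'}\gets b_v+\ip{g_v(q)}{\zeta_{v'}}-\lambda\eta$\;
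 \lIf{$b_{v'}\ge-\omega_{i+1}$}{Search$(v',b_{v'})$}
}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

Fix a normalized instance and a query $q$. A node is \emph{visited} if the search would reach it when early halting is disabled. The \emph{history} of a node is the sequence of Gaussian vectors on the path to it. The history determines the point set, the scores and the maps of the node, and whether it is visited.

\subsection{Quality Guarantees}

We must show that a near point lies in some visited leaf. A large expected number of such leaves is not enough, since they might occur in rare large groups. Moreover, the correlation between the two scores depends on the history. We handle both issues by comparison with a walk that has constant correlation and is capped from above.

\begin{lemma}\label{le:tube}
Let $W$ be a standard Brownian motion. For both \eqref{eq:slope} and \eqref{eq:flat},
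\[
\Pr\bigl[\,|W_t|\le\omega(t)/2\text{ for all }t\in[0,T]\,\bigr]\ge p.
\]
\end{lemma}

\begin{proof}
For \eqref{eq:slope}, write $W_{T-s}=(1-s/T)W_T+B_s$, where $B$ is a Brownian bridge on $[0,T]$ independent of $W_T$. For $x,y>0$, such a bridge meets the segment from $(0,x)$ to $(T,y)$ with probability $e^{-2xy/T}$. Take $x=1/\gamma$ and $y=1/\gamma+\gamma T$. With probability at least $1-2e^{-2}$, we then have $|B_s|\le1/\gamma+\gamma s$ for all $s$. Independently, $|W_T|\le1$ with probability at least $0.48/\sqrt T$. These two events imply the required one, and the product of their probabilities exceeds $p$.

For \eqref{eq:flat}, let $h=T^{1/3}$. Stop the martingale $\cos(\pi W_t/(2h))\,e^{\pi^2t/(8h^2)}$ when $|W_t|=h$ or $t=T$. Its mean is one and it vanishes on exit. So the probability of no exit is at least $e^{-\pi^2T/(8h^2)}\ge p$.
\end{proof}

Let $(\Delta,\Delta')$ be a Gaussian pair with means $(-\eta,-\lambda\eta)$, both variances $\eta$, and correlation $\alpha$. Write $x\wedge y=\min\{x,y\}$. Define $V_H(a,b)=\mathbf 1[a,b\ge-\omega_H]$ and, for $i<H$,
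\begin{multline}\label{eq:V}
V_i(a,b)=\mathbf 1[a,b\ge-\omega_i]\\
\times\E\,V_{i+1}\bigl((a\wedge\omega_i)+\Delta,\ (b\wedge\omega_i)+\Delta'\bigr).
\end{multline}
Thus $V_i$ is the probability that both capped scores survive to the last level. The caps appear only in the analysis.

\begin{lemma}\label{le:V}
The functions $V_i$ have the following properties.
\begin{enumerate}
\item If a Gaussian pair $(G,G')$ has the means and variances of $(\Delta,\Delta')$ and correlation at least $\alpha$, then
$\E\,V_{i+1}(a+G,b+G')\ge V_i(a,b)$.
\item $V_i(a,b)\le e^{\theta(\omega_i+\omega_H)-\sigma(T-t_i)}$ for all $a,b$.
\item $V_0(0,0)\ge p^2e^{-\sigma T-\theta\omega_H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} We claim that $V_i(a,b)=\Pr[a\ge U_i,\ b\ge U_i']$ for some random thresholds $U_i,U_i'\in\R\cup\{+\infty\}$. This is clear for $i=H$. For $i<H$, take $(U_{i+1},U'_{i+1})$ independent of $(\Delta,\Delta')$. The conditions $a\ge-\omega_i$ and $(a\wedge\omega_i)+\Delta\ge U_{i+1}$ are together equivalent to $a\ge U_i$, where
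\[
U_i=\begin{cases}\max\{-\omega_i,\ U_{i+1}-\Delta\}&\text{if }U_{i+1}-\Delta\le\omega_i,\\ +\infty&\text{otherwise.}\end{cases}
\]
The second coordinate is treated in the same way, and the claim follows.

Slepian's inequality \cite{Slepian} states that, for a Gaussian pair with fixed means and variances, $\Pr[G\ge x,\,G'\ge y]$ is nondecreasing in the correlation. Applying it for each value of the thresholds gives
\[
\E\,V_{i+1}(a+G,b+G')\ge\E\,V_{i+1}(a+\Delta,b+\Delta').
\]
Since $V_{i+1}$ is nondecreasing in both arguments, the right side is at least $V_i(a,b)$.

\emph{Part 2.} Take independent standard Brownian motions $W,W'$ and put
\[
X_t=W_t-t,\qquad Y_t=\alpha W_t+\beta W'_t-\lambda t .
\]
Their increments over time $\eta$ have the law of $(\Delta,\Delta')$. By \eqref{eq:id},
\begin{equation}\label{eq:tilt}
\theta_1X_t+\theta_2Y_t=W_t+\mu W'_t-2\sigma t ,
\end{equation}
and hence $\E\,e^{\theta_1X_t+\theta_2Y_t}=e^{-\sigma t}$. After the cap at level $i$, both scores are at most $\omega_i$, and later caps only lower them. With $s=T-t_i$ we therefore have
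\[
V_i(a,b)\le\Pr[X_s,Y_s\ge-\omega_i-\omega_H].
\]
As $\theta_1,\theta_2\ge0$, Markov's inequality gives the stated bound.

\emph{Part 3.} Let $\mathbb Q$ have density $e^{W_T+\mu W'_T-\sigma T}$ with respect to the original measure. By the Cameron--Martin theorem, $\widetilde W_t=W_t-t$ and $\widetilde W'_t=W'_t-\mu t$ are independent standard Brownian motions on $[0,T]$ under $\mathbb Q$. Moreover, $X=\widetilde W$ and $Y=\alpha\widetilde W+\beta\widetilde W'$.

Let $\mathcal E$ be the event that $|\widetilde W_t|,|\widetilde W'_t|\le\omega(t)/2$ for all $t\le T$. Lemma~\ref{le:tube} gives $\mathbb Q(\mathcal E)\ge p^2$. On $\mathcal E$ we have $|X_t|,|Y_t|\le\omega(t)$, so no cap has any effect and both scores survive. By \eqref{eq:tilt}, the density on $\mathcal E$ equals $e^{\theta_1X_T+\theta_2Y_T+\sigma T}\le e^{\theta\omega_H+\sigma T}$. Thus $V_0(0,0)\ge\Pr[\mathcal E]\ge p^2e^{-\theta\omega_H-\sigma T}$.
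\end{proof}

\begin{theorem}\label{th:correct}
If a near point exists, the search returns a point that is not far with probability at least $1-e^{-5}$.
\end{theorem}

\begin{proof}
Fix a near point $o^*$. Call a node $v$ \emph{shared} if it is visited and $o^*\in P_v$. It suffices to show that a shared leaf exists. For a shared node $v$, let $F(v)$ be the probability, given its history, that its subtree contains a shared leaf. The subtree includes the frozen copies. Call a node \emph{aligned} if $\ip{f_v(o^*)}{g_v(q)}\ge\alpha$. Children of an aligned frozen node are aligned.

Put $\kappa=(\Gamma/H)e^{\sigma T-\theta\omega_H}$. By \eqref{eq:N} and Lemma~\ref{le:V}(2),
\begin{equation}\label{eq:small}
\kappa V_i(a,b)/N_i\le1/H\qquad\text{for all }i,a,b.
\end{equation}
We claim that every shared node $v$ at level $i$ that is moving, or frozen and aligned, satisfies
\begin{equation}\label{eq:claim}
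F(v)\ge\Bigl(1-\frac1H\Bigr)^{H-i}\,\frac{\kappa\,V_i(a_v(o^*),b_v)}{N_i}.
\end{equation}
We use downward induction on $i$. For $i=H$ we have $F(v)=1$, and \eqref{eq:small} gives the claim.

Let $i<H$, and suppose first that $v$ is aligned. Given its history, the two score increments on the edge to a child form a Gaussian pair as in Lemma~\ref{le:V}(1). The child is shared exactly when both new scores are at least $-\omega_{i+1}$, and otherwise $V_{i+1}$ vanishes at these scores. Set
\[
y=\Bigl(1-\frac1H\Bigr)^{H-i-1}\,\frac{\kappa\,V_i(a_v(o^*),b_v)}{N_i}.
\]
By induction and Lemma~\ref{le:V}(1), each child leads to a shared leaf with probability at least $yN_i/N_{i+1}$. There are $N_{i+1}/N_i$ children, and their subtrees are independent given the history of $v$. Since $y\le1/H$,
\[
F(v)\ge1-e^{-y}\ge y(1-y)\ge y(1-1/H),
\]
which is \eqref{eq:claim}.

Now suppose that $v$ is moving and not aligned. By Observation~\ref{obs}(2), it has a frozen copy $v^\tau$ that is shared and aligned. This copy has the same level and scores, and we have just proved \eqref{eq:claim} for it. As $F(v)\ge F(v^\tau)$, the induction is complete.

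Finally, $(1-1/H)^H\ge1/4$. By \eqref{eq:claim} and Lemma~\ref{le:V}(3), each root leads to a shared leaf with probability at least
\[
\frac{\kappa V_0(0,0)}{4N_0}\ge\frac{\Gamma p^2e^{-2\theta\omega_H}}{4HN_0}=\frac5{N_0}.
\]
The $N_0$ trees are independent, so all fail with probability at most $e^{-5}$.
\end{proof}

\subsection{The Number of Nodes and Candidates}

For counting, restore all discarded nodes and their subtrees, using the center $0$ at empty moving nodes. Extend the score recurrences to all points and nodes. The resulting \emph{skeleton} has a deterministic shape. Its level $i$ contains $N_i$ moving nodes, and at most $N_i$ frozen nodes for each freezing level and type. Hence it contains at most $MN_i$ nodes, where
\[
M=1+HJ=O(T^4).
\]

\begin{lemma}\label{le:nodes}
At level $i$, the expected number of visited nodes is at most
\[
2M\Gamma\,e^{\nu^2t_i/2+(\theta+\lambda)\omega_i},
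\]
and the expected value of $\sum_v|P_v|$ is at most
\[
2M\Gamma\,n\,e^{\mu^2t_i/2+(\theta+1)\omega_i}.
\]
\end{lemma}

\begin{proof}
Fix a skeleton node $v$ at level $i$. On each edge of its path, the directions are unit vectors determined before the Gaussian vector of that edge is drawn. Each projection is therefore $N(0,\eta)$ given the past. It follows that $b_v\sim N(-\lambda t_i,t_i)$ and $a_v(o)\sim N(-t_i,t_i)$. Markov's inequality for $e^{\lambda b_v}$ and $e^{a_v(o)}$ gives
\[
\Pr[v\text{ is visited}]\le e^{\lambda\omega_i-\lambda^2t_i/2},\quad
\Pr[o\in P_v]\le e^{\omega_i-t_i/2}.
\]
Sum over the nodes, and use \eqref{eq:N} and $2\sigma=1+\mu^2=\lambda^2+\nu^2$.
\end{proof}

\begin{lemma}\label{le:far}
The expected number of far points in visited leaves, counted with multiplicity, is
$O\bigl(M\Gamma e^{(\theta+\lambda+1)\omega_H}\,n^{\nu^2}\bigr)$.
\end{lemma}

\begin{proof}
We associate a set $C_v$ with each skeleton node. If $v$ is moving, let $C_v=P_v$. If $v$ is frozen and its type admits $q$, let $C_v$ be the set of far points in $P_v$. For other frozen nodes, let $C_v=\varnothing$. For $v$ at level $i$, put
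\[
Z_v=e^{\lambda b_v+(1+\lambda^2)t_i/2}\sum_{o\in C_v}e^{a_v(o)} .
\]
At a root $Z_v=n$. Passing to a frozen copy cannot increase $Z_v$, and neither can removing points.

On an edge from $v$ to a child, and before removals, the term of $o$ is multiplied by a factor whose conditional mean is
\[
\E\,e^{\ip{f_v(o)+\lambda g_v(q)}{\zeta}-(1+\lambda^2)\eta/2}=e^{\lambda\eta\ip{f_v(o)}{g_v(q)}}.
\]
At a frozen node, this is at most $1$ for every $o\in C_v$, by Observation~\ref{obs}(1). At a moving node, the terms of $Z_v$ are proportional to the weights $w(o)$. By \eqref{eq:center} and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\sum_{o}w(o)\,e^{\lambda\eta\ip{f_v(o)}{g_v(q)}}\le1+\lambda\eta\eps+\lambda^2\eta^2 .
\]
Since $H\eta\eps=1$ and $H\eta^2\le1$, every skeleton leaf satisfies $\E Z_v\le ne^{\lambda+\lambda^2}$.

If a leaf is visited, each of its far points belongs to $C_v$ and contributes at least $n^{1+\lambda^2}e^{-(1+\lambda)\omega_H}$ to $Z_v$. The expected contribution of this leaf to our count is thus $O(n^{-\lambda^2}e^{(1+\lambda)\omega_H})$. There are at most $2M\Gamma e^{\theta\omega_H}n^{\lambda^2+\nu^2}$ leaves.
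\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{th:main}
Fix $c>1$, $\delta>0$, and $\rho_u,\rho_q\ge0$ satisfying \eqref{eq:curve}. For every set of $n$ points in $\R^d$ and every $r>0$, there is an index that answers any fixed $(r,c)$-NN query with probability at least $0.9$, at the following expected costs.
\begin{enumerate}
\item If $\rho_q>0$, then
\begin{align*}
\text{size}&=O(dn+n^{1+\rho_u}\log^{12}n),\\
\text{query time}&=O(d\log^3n+n^{\rho_q}\log^{12}n),\\
\text{construction time}&=\tO(dn+n^{1+\max\{\rho_u,\delta\}}).
\end{align*}
\item If $\rho_q=0$, the query time is $O(d\log^3n)+2^{O(\log^{1/3}n)}$. The size and construction time are $\tO(dn)+n^{1+\rho_u}2^{O(\log^{1/3}n)}$.
\end{enumerate}
For any fixed $\xi\ge0$ and large $n$, the same bounds hold for the ratio $c'=c-\xi/\ln n$.
\end{theorem}

\begin{proof}
\emph{Normalized instances.} Suppose that $\rho_q>0$. Then $\omega_H=O(1)$ and $\Gamma=O(T^3)$, so $(H+1)M\Gamma=O(T^9)$. Apart from leaf lists, storing or visiting a node costs $O(k+J)$.

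Since $N_i\le N_H$, there are $O(T^9n^{1+\rho_u})$ nodes. By Lemma~\ref{le:nodes} with $i=H$, the expected total length of the leaf lists is within the same bound. The size is therefore $O((k+J)T^9n^{1+\rho_u})$.

The exponents in Lemma~\ref{le:nodes} are affine in $t_i$, so they are largest at $t_i=0$ or $t_i=T$. By \eqref{eq:nu} and \eqref{eq:gamma},
\[
e^{\nu^2t_i/2+(\theta+\lambda)\omega_i}=O\bigl(n^{4\gamma(\theta+\lambda)}+n^{\nu^2}\bigr)=O(n^{\rho_q}).
\]
The search examines at most one point that is not far. Together with Lemma~\ref{le:far}, this gives expected query time $O((k+J)T^9n^{\rho_q})$.

In the same way,
\[
e^{\mu^2t_i/2+(\theta+1)\omega_i}=O(n^{\max\{\rho_u,\delta\}}).
\]
Building a nonempty node takes time $O(k|P_v|(DT^{5/2}+J))$. The expected construction time is thus $kD\,T^{O(1)}n^{1+\max\{\rho_u,\delta\}}$.

If $\rho_q=0$, then $\Gamma$ and all factors $e^{O(\omega_i)}$ are $2^{O(T^{1/3})}$. The same counts give query time $k\,2^{O(T^{1/3})}$, and size and construction time at most $kD\,n^{1+\rho_u}2^{O(T^{1/3})}$.

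\emph{General instances.} Let $\eps_0=1/\ln n$. Apply a Gaussian projection into $k=\Theta(\log^3n)$ dimensions. With probability at least $0.99$, it preserves the $n$ distances from $q$ up to factors $1\pm\eps_0$ \cite{JL}. Divide all coordinates by $(1+\eps_0)r$, and set $c_0=c'(1-\eps_0)/(1+\eps_0)$. When the distances are preserved, a point originally within $r$ of $q$ is near, and a point that is not far was originally within $c'r$.

Next impose a randomly shifted grid of side $100\sqrt k$. A near pair has $\ell_1$ distance at most $\sqrt k$, so it is separated with probability at most $0.01$. Each cell has diameter $D=100k$. A cell with $n'\le n$ points is a normalized instance, since $1/\ln n\le1/\ln n'$. We build one forest per nonempty cell, with $n'$ in place of $n$, and keep cells of constant size as plain lists. The size and construction bounds add up to the stated ones, because their exponents are at least one.

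A query is projected in time $O(dk)$, finds its cell by binary search in time $O(k\log n)$, and searches that cell. The result is checked in the original space before it is returned. By Theorem~\ref{th:correct}, the failure probability is at most $0.02+e^{-5}<0.1$.
\end{proof}

Taking $\rho_u=\rho_q=\delta=1/(2c^2-1)$ gives the balanced bounds in the abstract. The last sentence of Theorem~\ref{th:main} lets us serve all radii with no loss in the ratio or the exponent.

\begin{corollary}
For $\rho_q>0$ and $\rho_u\ge0$ satisfying \eqref{eq:curve}, Euclidean $c$-ANN can be solved with probability $0.9$, expected size $\tO(dn+n^{1+\rho_u})$ and expected query time $\tO(d+n^{\rho_q})$. In Hamming space the same holds with $c$ in place of $c^2$ in \eqref{eq:curve}, and in particular for $\rho_u=\rho_q=1/(2c-1)$.
\end{corollary}

\begin{proof}
We use the reduction of Har-Peled, Indyk and Motwani \cite{HIM}. Suppose that $(r,c')$-NN has indexes of size $S$, query time $Q$ and failure probability $f$, and let $\chi\in(1/n,1)$. Then $c'(1+O(\chi))$-ANN has an index of size $O(S\chi^{-1}\log^2n)$, query time $O(Q\log n)$ and failure probability $O(f\log n)$.

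Take $\chi=1/\ln n$, and choose $\xi$ so large that $c'(1+O(\chi))\le c$. Use $O(\log n)$ independent copies of the index of Theorem~\ref{th:main} to make $f\le1/n$. For the second claim, Hamming distance on $\{0,1\}^d$ is squared Euclidean distance, so we apply the first claim with ratio $\sqrt c$.
\end{proof}

\subsection{The Limit of Hashing}

The lower bound of \cite{ALRW} is also stated up to $n^{o(1)}$. We record a sharper form of their hypercontractive argument. A \emph{list-of-points} index chooses pairs of sets $(A_l,B_l)$ independently of the data. List $l$ stores $\DD\cap A_l$, and a query $q$ reads all lists with $q\in B_l$. A list contributes one plus its length to the size, and the same to the query cost when it is read. Like the worst-case index of \cite{ALRW}, MC-Forest lies outside this model. The model measures what hashing can achieve on random data.

\begin{proposition}
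Let $\rho_u,\rho_q>0$ satisfy \eqref{eq:curve}, and let $d\ge C\log^3n$ for a large constant $C$. There is a constant $y\in(0,1)$ with the following property. Every list-of-points index for $(r,c)$-NN with success probability $0.9$, expected size $S$ and expected query cost $Q$ satisfies
\[
\bigl(S/n^{1+\rho_u}\bigr)^{1-y}\bigl(Q/n^{\rho_q}\bigr)^{y}=\Omega(1).
\]
\end{proposition}

\begin{proof}
In this proof, evaluate Table~\ref{tab:notation} at $\alpha=1-1/c^2$. Put $x=\nu/\beta$ and $y=\mu/(\beta\lambda)$. Since $\beta-\nu=\alpha\mu$ and $\beta\lambda-\mu=\alpha\nu$, both numbers lie in $(0,1)$, and $(1/x-1)(1/y-1)=\alpha^2$. By \eqref{eq:id},
\begin{equation}\label{eq:x}
x=(1+\rho_u)(1-y)+\rho_qy.
\end{equation}

Draw $o_1,\dots,o_n$ independently from $N(0,I_d)$. Let $q$ be a standard Gaussian vector that has correlation $\alpha'=1-(1-3/\ln n)/c^2$ with $o_1$ and is independent of the other points. By scaling, take $r^2=2d(1-\alpha')(1+1/\ln n)$. With probability $0.99$, all squared distances from $q$ are within factors $1\pm1/\ln n$ of their means. Then $o_1$ is within $r$ and is the only valid answer.

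Let $a_l,b_l$ be the Gaussian measures of $A_l,B_l$, and put $s_l=1+(n-1)a_l$. Then $S\ge\E\sum_l s_l$ and $Q\ge\E\sum_l s_lb_l$. Define $x'=x-O(1/\ln n)$ by $(1/x'-1)(1/y-1)=\alpha'^2$. Two-function Gaussian hypercontractivity \cite{OD} gives $\Pr[o_1\in A_l,\,q\in B_l]\le a_l^{x'}b_l^{y}$. Using $a_l^{x'}\le(n-1)^{-x'}s_l$ and H\"older's inequality,
\[
0.8\le\E\sum_la_l^{x'}b_l^{y}\le(n-1)^{-x'}S^{1-y}Q^{y}.
\]
Now apply $(n-1)^{x'}=\Omega(n^x)$ and \eqref{eq:x}.
\end{proof}

So a list-of-points index of size $\tO(n^{1+\rho_u})$ needs query cost $n^{\rho_q}/\log^{O(1)}n$, even on Gaussian data. Theorem~\ref{th:main} meets this bound on every dataset, up to a power of $\log n$.

\section{Conclusion}\label{sec:conclusion}

MC-Forest attains the data-dependent hashing trade-off for Euclidean nearest neighbor search with polylogarithmic overhead whenever the query exponent is positive. A moving median controls the number of false candidates, a single freeze of the center protects the near pair, and cumulative scores keep the losses at different levels from multiplying. We leave open whether the overhead $2^{O(\log^{1/3}n)}$ at $\rho_q=0$ can also be made polylogarithmic, and how far the power of the logarithm can be reduced.

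\end{document}
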